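# Optimal Channel Codes for Training Data: Fixed-Width Classifiers with Many Independent Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a training set is kept in unreliable memory, the storage code limits what can be learned from it. We determine this limit over all codes that store each labeled data point separately on a binary symmetric channel, and over all learners. The features are independent and finite-valued, and the budget is too small to store them exactly. The classifier is a network with a fixed number of first-layer units, whose weights are unknown and Gaussian. The rest of the network is known and, apart from mild regularity conditions, arbitrary. With $K$ features and $\tau K$ data points, as $K\to\infty$ and then $\tau\to\infty$, the least mean squared error of the learned scores, up to symmetries of the network, is $(1+o(1))\Gamma/\tau$. The constant $\Gamma$ is the value of a single-letter allocation problem. For one unit and a link that is not even, we also find the least probability of a changed decision. We solve the allocation problem for identically distributed numerical features and, at low rates, for uniform categorical features.**

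***Index Terms*—Channel Coding, Machine Learning, Classification, Rate-Distortion Theory.**

## I. Introduction

Training data spend most of their life in memories that flip bits. Mazooji, Sala, Van den Broeck and Dolecek [1] asked how a limited coding budget should be spent when the data will be used by a learning algorithm. They treated repetition codes for a linear model that has already been trained. They left open classification, training on noisy data, and codes that serve several algorithms. Behind these problems lies a basic question: if every code is allowed, how well can we learn, and what should the code preserve?

We answer this question for independent finite-valued features and networks with a fixed number of first-layer units, whose Gaussian weights are to be learned. As in [1], each data point receives $N$ cells of a binary symmetric channel (BSC). We take $N$ proportional to the number $K$ of features, and too small for exact storage. Theorem 1 gives the optimal error, with its exact constant, when $K$ is large and there are many data points per feature. In this regime it has three consequences.

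- An optimal code passes each feature through a memoryless test channel, possibly chosen according to the label, and protects the result with a capacity-achieving code.
- For identically distributed numerical features, one code is optimal for all networks at once. For uniform categorical features and a small budget, an optimal code discards a random part of each data point, although all features are equally important.
- For a linear classifier with noise-free labels, the best error probability from $\tau K$ stored points is of order $\tau^{-1/2}$, while exact data give $O(\tau^{-1}\ln\tau)$.

The main difficulty is the lower bound. An encoder sees the label and may be tuned to particular classifiers. Also, with discrete features and noise-free labels, the likelihood is discontinuous and has no Fisher information. We show that, for most classifiers, whatever a code loses acts on the scores as Gaussian noise. We then replace Fisher information by a mutual information at a small fixed scale.

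### A. Related work

The repetition approach of [1] was extended to trained binary classifiers in [2]. Learning from separately encoded samples is a problem of distributed inference [3], [4].

The closest results are those of Barnes and Özgür. They give minimax lower bounds for distributed logistic regression, order-optimal in the sub-Gaussian case [5]. They also bound Fisher information by mutual information for models with a sub-Gaussian score [6]. These bounds do not determine the constant for classification, and they do not apply to noise-free labels. Dagan and Feldman [7] prove lower bounds for non-interactive learning under worst-case distributions. Particular quantizers are analyzed in [8], [9], and optimal learning of generalized linear models from uncorrupted features in [10].

Our proofs borrow several ideas. Revealing a few coordinates to remove correlations comes from [11], [12], and the Gaussian behavior of random projections is classical [13]. Lemma 3 is modeled on the van Trees inequality [14]. The code uses channel simulation [16]. The learner is a one-step estimator with a correction of the kind used in approximate message passing [17].

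Section II sets up the problem, and Section III proves the main theorem. Section IV treats the same-decision probability and lists open problems. Section V concludes.

## II. Preliminaries

Logarithms are natural, and $|\cdot|$ is the Euclidean or Frobenius norm. The letter $\xi$ denotes a standard Gaussian vector.

**Data.** A data point $x=(x_1,\dots,x_K)$ has independent features. They form finitely many groups, whose fractions tend to $w_g>0$. In a sum over $i$, the letter $g$ means the group of feature $i$.

A feature in group $g$ has a law $P_g$ of full support on a finite alphabet. It enters the classifier through a vector $\phi_g(x_i)\in\mathbb R^d$ with mean zero and covariance $\Sigma_g\succ0$. We normalize $\sum_gw_g\operatorname{tr}\Sigma_g=1$. An integer feature has $d=1$, and $\Sigma_g$ then measures its influence. A categorical feature can be represented by its centered indicator vector.

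**Classifier.** The unknown weights are $r\times d$ matrices $A_1,\dots,A_K$ with independent standard Gaussian entries. The *score* of $x$ is
$$u(x,A)=K^{-1/2}\sum_iA_i\phi_g(x_i)\in\mathbb R^r .$$
The label takes the value $y$, from a finite set, with probability $p_y(u(x,A))$. The known *link* $p$ represents the remaining layers and any label noise. We assume throughout that:

- each $p_y$ is continuous almost everywhere and is not almost everywhere zero;
- no unit is redundant: there is no $e\ne0$ with $p_y(\cdot+te)=p_y$ almost everywhere for all $y$ and all real $t$.

Logistic regression, the perceptron, and a majority vote of $r$ perceptrons are examples.

Let $\mathcal O$ be the compact group of orthogonal $r\times r$ matrices $O$ with $p\circ O=p$ almost everywhere. The weights can be learned only up to $\mathcal O$. Put
$$\|B\|^2=\mathbb E_x|u(x,B)|^2=K^{-1}\sum_i\operatorname{tr}(B_i\Sigma_gB_i^{\mathsf T}).$$
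The loss of an estimate $\hat A$ is $\min_{O\in\mathcal O}\|\hat A-OA\|^2$. We also view $A_i$ as a vector in $\mathbb R^{rd}$, on which $M\otimes Q$ acts by $A_i\mapsto MA_iQ^{\mathsf T}$. We write $W_g=I\otimes\Sigma_g$.

**Storage.** There are $T=\lceil\tau K\rceil$ labeled points, independent given $A$. The $t$th pair $(x,y)$ is mapped to $\{0,1\}^N$ by an arbitrary encoder, which may depend on $t$. The learner reads these words through a BSC with crossover probability $\epsilon\in[0,1/2)$ and capacity $C_{\rm BSC}$. We assume that $N/K\to\kappa$ and that
$$0<R:=\kappa C_{\rm BSC}<R_{\max}:=\sum_gw_gH(\phi_g(x_i)).\tag{1}$$
Above $R_{\max}$ the vectors $\phi_g(x_i)$ can be stored exactly. Let $L^*(K,\tau)$ be the infimum of the expected loss over all encoders and learners.

**Allocations.** A *test channel* $\omega$ specifies, for each group, a random observation of a feature. We identify it with the law $\omega_g$ of the resulting posterior $\nu$, which has mean $P_g$. With $m=\mathbb E_\nu\phi_g$, define
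$$\operatorname{rate}(\omega)=\sum_gw_g\,\mathbb E_{\omega_g}D(\nu\|P_g),\qquad Q_g=\mathbb E_{\omega_g}mm^{\mathsf T},\qquad v=1-\sum_gw_g\operatorname{tr}Q_g .$$
Thus the rate is a mutual information and $v$ is a mean squared reconstruction error. We call $\omega$ *admissible* if its rate is at most $R$. For $0<v\le1$ put
$$\ell_y(\zeta)=\mathbb E\,p_y(\zeta+\sqrt v\,\xi),\qquad \Psi_y(v)=\mathbb E_{\zeta\sim\mathcal N(0,(1-v)I)}\frac{\nabla\ell_y(\zeta)\nabla\ell_y(\zeta)^{\mathsf T}}{\ell_y(\zeta)},\qquad\Psi=\sum_y\Psi_y .$$
A *policy* assigns to each label $y$ a probability distribution on admissible test channels, with expectation $\mathbb E_y$. Define
$$J_g=\sum_y\mathbb E_y\big[\Psi_y(v)\otimes Q_g\big],\qquad \Gamma=\min_{\text{policies}}\ \sum_gw_g\operatorname{tr}(W_gJ_g^{-1}),\tag{2}$$
where a singular $J_g$ gives the value $+\infty$.

**Lemma 1** *On admissible test channels, $v$ is bounded away from zero. The minimum in (2) is attained at matrices $J_g^*\succ0$, and $0<\Gamma<\infty$. Moreover, with $S_g=(J_g^*)^{-1}W_g(J_g^*)^{-1}$ and*
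$$\theta_y=\max_{\omega\text{ admissible}}\sum_gw_g\operatorname{tr}\big(S_g(\Psi_y(v)\otimes Q_g)\big),$$
*we have $\sum_y\theta_y\le\Gamma$.*

*Proof:* Admissible test channels form a weakly compact set, on which $Q_g$ and $v$ are continuous. If $v=0$, the observation determines $\phi_g(x_i)$, which contradicts (1). Cauchy–Schwarz gives $|\nabla\ell_y|^2/\ell_y\le r/v$, so $\Psi_y$ is continuous. The attainable tuples $(J_g)$ therefore form a compact convex set.

Fix $\beta\in(0,1)$ so small that revealing each feature with probability $\beta$ has rate below $R$. This *erasure test channel* has $Q_g=\beta\Sigma_g$ and $v=1-\beta$. If $e^{\mathsf T}\Psi(1-\beta)e=0$, every $\ell_y$ is constant along $e$. Gaussian smoothing is injective, so every $p_y$ is too, and $e=0$. Hence the minimum is finite, positive and attained.

The first-order condition at $J^*$ says that $\sum_gw_g\operatorname{tr}(S_gJ_g)\le\Gamma$ for every policy. Maximizing separately for each label gives the last claim. ■

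## III. Codes for Classification Data

**Theorem 1** *Under the assumptions of Section II, let $c_0=\Gamma^{-1}\sum_gw_g\operatorname{tr}S_g$. For every $\tau>0$,*
$$\liminf_{K\to\infty}L^*(K,\tau)\ge\frac{\Gamma}{\tau+c_0}.$$
*Conversely, as $\tau\to\infty$,*
$$\limsup_{K\to\infty}L^*(K,\tau)\le(1+o(1))\frac{\Gamma}{\tau}.$$

### A. Information in one stored point

Fix $\delta>0$. Let $Z_1,\dots,Z_K$ be standard Gaussian vectors in $\mathbb R^{rd}$, independent of each other and of everything else, and put
$$A_i'=A_i+\delta(J_g^*)^{-1}W_g^{1/2}Z_i .$$
The added noise has covariance $\delta^2S_g$. Given $A'$, the $A_i$ are independent Gaussian vectors with covariances at most $\delta^2S_g$.

**Lemma 2** *Let $z$ be the word read for one data point. For any sequence of encoders,*
$$\limsup_{K\to\infty}I(A;z\mid A')\le\delta^2\Gamma/2 .$$

*Proof:* **Step 1: what the reader knows about $x$.** Fix $y$. Consider an auxiliary experiment in which $x$ is drawn from its product law $P$ and is encoded together with this label, regardless of $A$.

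Let $n=\lfloor\sqrt K\rfloor$, and let $q_0$ be the largest alphabet size. For independent uniform indices $j,i_1,\dots,i_n$, the chain rule gives
$$\sum_{k\le n}\mathbb E\,I(x_j;x_{i_k}\mid z,x_{i_1},\dots,x_{i_{k-1}})\le\ln q_0 .$$
Hence some fixed set $\mathcal I$ of fewer than $n$ indices satisfies
$$K^{-2}\sum_{i,j}I(x_i;x_j\mid z,x_{\mathcal I})\le(\ln q_0)/n .$$
Let $\rho_y$ be the law of $s=(z,x_{\mathcal I})$. Let $\mu$ be the law of $x$ given $s$, with marginals $\mu_i$ and $\mu_{ij}$. If $K_g$ is the size of group $g$, the following quantities tend to zero in mean under $\rho_y$:
$$\frac1{K^2}\sum_{i,j}\|\mu_{ij}-\mu_i\otimes\mu_j\|_1,\qquad\Big|\frac1{K_g}\sum_{i\in g}\mu_i-P_g\Big|,\qquad\Big(\frac1K\sum_iD(\mu_i\|P_g)-R\Big)_+ .\tag{3}$$
For the first, use Pinsker's inequality. For the second, use the law of large numbers and Jensen's inequality.

For the third, since $P$ is a product, $\sum_iD(\mu_i\|P_g)\le D(\mu\|P)=\mathbb E[\iota\mid s]$, where
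$$\iota=\ln\big(2^N\Pr(z\mid x)\big)+\ln\frac1{2^N\rho_y(z)}+\ln\frac1{\rho_y(x_{\mathcal I}\mid z)} .$$
The first term has mean $NC_{\rm BSC}$ and variance $O(N)$. The positive part of the second has mean at most $\mathbb E[2^{-N}/\rho_y(z)]\le1$. The third is nonnegative, with mean at most $n\ln q_0$. Thus $\mathbb E(\iota-KR)_+=o(K)$, as required.

**Step 2: the likelihood.** In the true experiment, reveal $y$ and the corresponding $s$. Then
$$\Pr(y,s\mid A)=\rho_y(s)f_{y,s}(A),\qquad f_{y,s}(A)=\mathbb E_{x\sim\mu}\,p_y(u(x,A)).$$
For a function $f$ of $A$ with values in $[0,1]$, put $\bar f=\mathbb E[f\mid A']$ and $\mathcal E(f)=\mathbb E[f\ln f-\bar f\ln\bar f]$. This functional is bounded and is continuous in $L^2$, uniformly in $f$ and $K$. We have
$$I(A;z\mid A')\le I(A;y,s\mid A')=\sum_y\sum_s\rho_y(s)\,\mathcal E(f_{y,s}).$$
By Lemma 1, it suffices to show that $\limsup\mathcal E(f_{y,s})\le\delta^2\theta_y/2$ along every sequence of values $s$ for which the quantities (3) tend to zero.

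Pass to a subsequence on which the empirical law of $(\mu_i)_{i\in g}$ converges for each $g$. By (3), the limit is an admissible test channel. Let $Q_g$, $v$ and $\ell_y$ belong to it.

**Step 3: the lost part is Gaussian.** Put $m_i=\mathbb E_{\mu_i}\phi_g$ and $\zeta=K^{-1/2}\sum_iA_im_i$. Draw $x,\tilde x$ independently from $\mu$, and put $e=u(x,A)-\zeta$ and $\tilde e=u(\tilde x,A)-\zeta$.

Given $x$ and $\tilde x$, the vector $(\zeta,e,\tilde e)$ is centered Gaussian. Its covariance is $K^{-1}G\otimes I$, where $G$ is the Gram matrix of the three arrays
$$(m_i),\qquad(\phi_g(x_i)-m_i),\qquad(\phi_g(\tilde x_i)-m_i).$$
The variance of each entry of $K^{-1}G$ is at most a constant times the first quantity in (3). Its mean tends to $\operatorname{diag}(1-v,v,v)$. So $\zeta,e,\tilde e$ converge jointly to independent Gaussian vectors. Therefore
$$\mathbb E\big(f_{y,s}-\ell_y(\zeta)\big)^2=\mathbb E\big[(p_y(\zeta+e)-\ell_y(\zeta))(p_y(\zeta+\tilde e)-\ell_y(\zeta))\big]\to0,\tag{4}$$
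because the integrand is bounded, is almost surely continuous under the limit law, and has limit mean zero.

**Step 4: the bound.** Gross's inequality [15] states that a Gaussian vector of covariance $C$ and a smooth positive $f$ satisfy
$$\mathbb Ef\ln f-\mathbb Ef\ln\mathbb Ef\le\tfrac12\mathbb E[\nabla f^{\mathsf T}C\nabla f/f].$$
Apply it to $\ell_y(\zeta)$, conditionally on $A'$. The gradient in $A_i$ is $K^{-1/2}\nabla\ell_y\otimes m_i$, so
$$\mathcal E(\ell_y(\zeta))\le\frac{\delta^2}{2K}\sum_i\operatorname{tr}\Big(S_g\Big(\mathbb E\frac{\nabla\ell_y\nabla\ell_y^{\mathsf T}}{\ell_y}\otimes m_im_i^{\mathsf T}\Big)\Big)\le\frac{\delta^2\theta_y}2+o(1).$$
Together with (4), this proves the lemma. ■

### B. Lower bound on the loss

Let $\mathcal D$ denote all $T$ words read. We allow the learner a small amount of additional help.

**Lemma 3** *Let $U$ be a discrete function of $(A,\mathcal D)$ with $H(U)=o(K)$. Put $\bar A=\mathbb E[A\mid\mathcal D,U]$ and $\lambda=\mathbb E[\|A-\bar A\|^2\mid\mathcal D,U]$. For any encoders,*
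$$\liminf_{K\to\infty}\mathbb E\sqrt\lambda\ge\sqrt{\Gamma/(\tau+c_0)} .$$

*Proof:* The words are independent given $(A,A')$. Since Lemma 2 holds for every sequence of encoders, it holds uniformly, and
$$I(A;\mathcal D\mid A')\le\tau K\delta^2\Gamma/2+o(K).$$
Let $h$ denote differential entropy. Then $h(A')-h(A)\le\frac{\delta^2}2\sum_i\operatorname{tr}S_g$. As $A'-A-\mathcal D$ is a Markov chain,
$$\begin{aligned}I(Z;A'\mid\mathcal D,U)&\le h(A'\mid\mathcal D)-h(A\mid\mathcal D)+H(U)\\&=h(A')-h(A)+I(A;\mathcal D\mid A')+H(U)\\&\le K\delta^2\Gamma(\tau+c_0)/2+o(K).\end{aligned}\tag{5}$$

Now condition on a value of $(\mathcal D,U)$. The vector $Z$ is still standard Gaussian and independent of $A$. For any function $Y$ of $A'$ and any real $t$, the Gaussian rate-distortion bound in dimension $n=rdK$ gives
$$I(Z;A')\ge\frac n2\ln\frac n{\mathbb E|Z-tY|^2}\ge\frac{n-\mathbb E|Z-tY|^2}2 .$$
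The best $t$ gives $I(Z;A')\ge(\mathbb E\,Z\cdot Y)^2/(2\mathbb E|Y|^2)$.

Take $Y_i=W_g^{1/2}(A_i'-\bar A_i)$. Then $\mathbb E\,Z\cdot Y=K\delta(\Gamma+o(1))$ and $\mathbb E|Y|^2\le K(\lambda+c_1\delta^2)$, for a constant $c_1$. Comparing with (5),
$$\limsup_{K\to\infty}\mathbb E\frac1{\lambda+c_1\delta^2}\le\frac{\tau+c_0}\Gamma .$$
Apply Jensen's inequality to $t\mapsto t^{-1/2}$, and let $\delta\to0$. ■

*Proof of the lower bound in Theorem 1:* Given a learner, round the matrix $O$ that attains its loss to a point $U$ of a $1/K$-net of the orthogonal group. Then $H(U)=O(\ln K)$, and $U^{-1}\hat A$ is a function of $(\mathcal D,U)$. Its distance from $A$ is at most the square root of the loss plus $\|A\|/K$. The claim follows from Lemma 3, since $\mathbb E\|U^{-1}\hat A-A\|^2\ge\mathbb E\lambda\ge(\mathbb E\sqrt\lambda)^2$. ■

### C. An optimal code and learner

**The code.** Test channels with finitely many outputs and rate strictly below $R$ are dense among admissible ones. Indeed, we can merge nearby posteriors into their mean and then erase the output with small probability. So we may fix a policy that uses finitely many such channels and whose value $\Gamma'$ in (2) is as close to $\Gamma$ as we like. It chooses channel $k$ for label $y$ with probability $\pi_{yk}$, and has matrices $J_g\succ0$.

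The encoder draws $k$ and simulates this channel by rejection sampling with shared randomness. Fix $R_1<R_2<R$, both larger than its rate. The encoder scans $\lceil e^{KR_2}\rceil$ shared candidates drawn from the output law. It accepts each with probability $\min(1,e^{\iota-KR_1})$, where $\iota$ is the information density of $x$ and the candidate. It stores $y$, $k$ and the first accepted index, using a BSC code with exponentially small maximal error.

By Chernoff's bound, $\Pr(\iota>KR_1)$ is exponentially small when $x\sim P$. Since $\Pr(x,y\mid A)\le P(x)$, the simulation error is exponentially small in total variation, uniformly in $A$.

Up to total probability $o(1)$, the learner thus receives *ideal points*. Each consists of $y$, $k$ and the conditional means $m_1,\dots,m_K$ produced by independent uses of test channel $k$. Our estimate will have bounded norm, so the exceptional event is harmless. At the end, all randomness in the code can be fixed at a favorable value.

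We use this policy for all but $(\tau_1+1)K$ points, where $\tau_1$ will not depend on $\tau$. For those points we use the erasure test channel.

**Gaussian limits.** Call a sequence of weight arrays $B$ *flat* if $K^{-1}\sum_i|B_i|^2$ is bounded and $\max_i|B_i|^2=o(K)$. Call it *white* if, in each group, the empirical second moment matrix of the vectors $B_i\in\mathbb R^{rd}$ tends to $I$. Write $\zeta_B=K^{-1/2}\sum_iB_im_i$.

Fix a test channel, let $A$ be flat and white, and take finitely many flat arrays $B$. By Lindeberg's theorem, along any subsequence on which covariances converge,
$$\big(u(x,A)-\zeta_A,\ \zeta_A,\ \zeta_B,\dots\big)\ \text{converges to a Gaussian vector.}\tag{6}$$
Its first component is $\mathcal N(0,vI)$. It is independent of the others, because $\phi_g(x_i)-m_i$ is uncorrelated with $m_i$. All moments stay bounded, so expectations of almost surely continuous functions of polynomial growth also converge. Every sequence has such a subsequence, so the estimates derived below hold uniformly.

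Let $\mathcal B$ be the set of arrays with $\max_i|B_i|\le\ln K$ and with second moment matrices within $K^{-1/4}$ of $I$. With probability tending to one, $A\in\mathcal B$. We condition on such an $A$.

**Identifiability.** Let $\ell=(\ell_y)$ belong to the erasure test channel. For jointly Gaussian standard vectors $\xi,\xi'\in\mathbb R^r$ with $\mathbb E\xi'\xi^{\mathsf T}=\Lambda$, put
$$F(\Lambda)=\mathbb E\big|\ell(\sqrt\beta\,\xi')-\ell(\sqrt\beta\,\xi)\big|^2 .$$
For a tuple $O=(O_g)$ of $rd\times rd$ matrices, put
$$\Lambda(O)=\sum_gw_g\,\mathbb E\big[(O_gX)\Sigma_gX^{\mathsf T}\big],$$
where $X$ is a standard Gaussian $r\times d$ matrix. Let $\mathcal G$ be the group of tuples of orthogonal matrices. We regard $\mathcal O$ as the subgroup of $\mathcal G$ that multiplies every weight matrix on the left by the same element.

**Lemma 4** *The function $F$ extends smoothly to a neighborhood of the unit ball of the operator norm, and on this ball it vanishes exactly on $\mathcal O$. There is $c_2>0$ such that $F(\Lambda(O))\ge c_2\operatorname{dist}(O,\mathcal O)^2$ for all $O\in\mathcal G$.*

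*Proof:* In terms of the normalized Hermite coefficient tensors $\hat p_{y,n}$ of $p_y$,
$$F(\Lambda)=2\sum_{y,n}\beta^n\big(|\hat p_{y,n}|^2-\langle\hat p_{y,n},\Lambda^{\otimes n}\hat p_{y,n}\rangle\big).$$
This is analytic for $\|\Lambda\|_{\rm op}<1/\beta$.

Suppose $F(\Lambda)=0$. If $\Lambda$ is not orthogonal, then given $\xi'$, the vector $\xi$ still varies along some fixed direction. So $\ell$ is constant along that direction, which is excluded. Thus $\Lambda$ is orthogonal and $\ell\circ\Lambda=\ell$, which means $\Lambda\in\mathcal O$. The converse is clear.

For the last claim, take independent copies $X_{g,j}$ of $X$, for $j\le d$. With $e_j$ the standard basis of $\mathbb R^d$, put
$$\zeta=\sum_{g,j}\sqrt{\beta w_g}\,X_{g,j}\Sigma_g^{1/2}e_j,\qquad b=\ell(\zeta).$$
The group $\mathcal G$ acts on this Gaussian space by $X_{g,j}\mapsto O_gX_{g,j}$ and preserves its measure. Moreover, $F(\Lambda(O))=\|b\circ O-b\|_{L^2}^2$.

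This vanishes only if $\zeta\circ O=O_0\zeta$ for some $O_0\in\mathcal O$. As $\Sigma_g\succ0$, that forces $O=O_0$. So $\mathcal O$ is the stabilizer of $b$.

The map $O\mapsto b\circ O$ is smooth. If its derivative vanishes along a generator, then $b$ is fixed by the corresponding one-parameter group. The map therefore induces an injective immersion of the compact manifold of cosets of $\mathcal O$. Such a map is bi-Lipschitz, which proves the claim. ■

**Stage 1: a rough estimate.** For a point stored through the erasure test channel, let $\mathcal R(B)$ be the expected squared distance between $\ell(\zeta_B)$ and the indicator vector of the label. For flat white $B$, (6) gives
$$\mathcal R(B)-\mathcal R(A)=F\Big(K^{-1}\sum_iB_i\Sigma_gA_i^{\mathsf T}\Big)+o(1).\tag{7}$$

Let $B$ minimize the empirical version of $\mathcal R$ over $\mathcal B$, using $\tau_1K$ points. Each term is a bounded Lipschitz function of the $r$ coordinates of $\zeta_B$. By the vector contraction inequality [18], the Rademacher complexity of such a class is at most a constant times the sum of the complexities of the coordinates. Each of these is $O(\tau_1^{-1/2})$, since $|B|=O(\sqrt K)$ and the $m_i$ are bounded. By the bounded differences inequality, $\mathcal R(B)-\mathcal R(A)=O(\tau_1^{-1/2})$ with probability tending to one.

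By Lemma 4 and compactness, the argument $\Lambda$ of $F$ in (7) is then close to some $O\in\mathcal O$. Also, $\|B-OA\|^2=2r-2\operatorname{tr}(O^{\mathsf T}\Lambda)+o(1)$. For any $\eta>0$, we can thus choose $\tau_1$ so that $\|B-OA\|^2\le\eta$ with probability tending to one.

Replacing $B$ by $O^{-1}B$ only rotates the output of Stage 2 and leaves the candidates in Stage 3 unchanged. So we may assume $\|B-A\|^2\le\eta$, and we condition on $B$.

**Stage 2: an efficient statistic.** We now use the $n=\tau_2K$ points stored with the policy, where $\tau_2=\tau-\tau_1-1+o(1)$. Let $\ell_{yk}$ and $Q_{kg}$ belong to test channel $k$, and put $\psi_{yk}=\nabla\ln\ell_{yk}$.

The function $\psi_{yk}$ and its derivatives grow at most polynomially. Indeed, they are polynomials in the moments of a law whose density relative to the standard Gaussian is at most $1/\ell_{yk}(\zeta)=e^{O(1+|\zeta|^2)}$.

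For each point form $X_i=\sqrt K\,\psi_{yk}(\zeta_B)m_i^{\mathsf T}$. With a bar denoting the average over the $n$ points, the learner computes
$$V_i=\overline{X_i}-\overline{\nabla\psi_{yk}(\zeta_B)\otimes Q_{kg}}\;B_i .$$
Put $\Xi_i=\overline{X_i}-\mathbb EX_i$. Below, $o_\eta(1)$ tends to zero as $K\to\infty$ and then $\eta\to0$, and constants $c$ do not depend on $\tau$.

**Lemma 5** *There are matrices $\hat J_g=J_g+o_\eta(1)$ such that*
$$K^{-1}\sum_i|V_i-\hat J_gA_i-\Xi_i|^2\to0$$
*in probability. Furthermore,*
$$\mathbb E\,\frac1{K_g}\sum_{i\in g}\Xi_i\Xi_i^{\mathsf T}\preceq\frac{J_g+o_\eta(1)I}{\tau_2},\qquad\mathbb E|\Xi_i|^4\le\frac c{\tau_2^2},\tag{8}$$
*and $K_g^{-1}\sum_{i\in g}\Xi_iA_i^{\mathsf T}\to0$ in probability. Here $\Xi_i$ and $A_i$ are viewed as vectors.*

*Proof:* We compute $\mathbb EX_i$ by duality. For any array $Y$ with $K^{-1}\sum_i|Y_i|^2\le1$,
$$K^{-1}\sum_iY_i\cdot\mathbb EX_i=\sum_{y,k}\pi_{yk}\,\mathbb E_k\big[p_y(u(x,A))\,\psi_{yk}(\zeta_B)\cdot\zeta_Y\big].\tag{9}$$
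Under $\mathbb E_k$, the point $x\sim P$ is passed through test channel $k$.

At most $\sqrt K$ indices have $|Y_i|>K^{1/4}$. Deleting their terms from $u(x,A)$ and $\zeta_B$ changes $p_y\psi_{yk}$ by $o(1)$ in $L^2$. After the deletion, this product is independent of their part of $\zeta_Y$, which is centered and has bounded variance. So these indices contribute $o(1)$ to (9).

The rest of $Y$ is flat. By (6), we may replace $p_y(u(x,A))$ by $\ell_{yk}(\zeta_A)$ and take $(\zeta_A,\zeta_B,\zeta_Y)$ to be Gaussian. Gaussian integration by parts turns (9) into
$$K^{-1}\sum_iY_i\cdot(\hat J_gA_i+M_gB_i)+o(1),$$
where, with Gaussian expectations,
$$\hat J_g=\sum_{y,k}\pi_{yk}\,\mathbb E[\psi_{yk}(\zeta_B)\nabla\ell_{yk}(\zeta_A)^{\mathsf T}]\otimes Q_{kg},$$
$$M_g=\sum_{y,k}\pi_{yk}\,\mathbb E[\ell_{yk}(\zeta_A)\nabla\psi_{yk}(\zeta_B)]\otimes Q_{kg}.$$
The deleted indices contribute $o(1)$ to this sum as well. Taking the supremum over $Y$ gives $K^{-1}\sum_i|\mathbb EX_i-\hat J_gA_i-M_gB_i|^2\to0$.

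The empirical matrix in the definition of $V_i$ is $M_g+o(1)$ in probability. Since $\mathbb E|\zeta_A-\zeta_B|^2\le\eta$, we have $\hat J_g=J_g+o_\eta(1)$. This proves the first claim.

The second moment in (8) is at most
$$\frac Kn\,\mathbb E\Big[\psi_{yk}(\zeta_B)\psi_{yk}(\zeta_B)^{\mathsf T}\otimes\frac1{K_g}\sum_{i\in g}m_im_i^{\mathsf T}\Big].$$
By (6) and the law of large numbers, the expectation is $J_g+o_\eta(1)$. The fourth moment bound holds because $\Xi_i$ averages $n$ independent centered terms with fourth moments $O(K^2)$. Finally, $K_g^{-1}\sum_{i\in g}X_iA_i^{\mathsf T}$ has bounded second moment for a single point, so its centered average tends to zero. ■

**Stage 3: calibration.** The learner does not know $\hat J_g$ accurately enough to invert it. Instead, it multiplies the $V_i$ in each group by the inverse square root of their second moment matrix, obtaining an array $\tilde V$. Using the last $K$ points, it outputs the array $\hat A\in\{O\tilde V:O\in\mathcal G\}$ with the least empirical value of $\mathcal R$. If whitening is impossible, it outputs zero.

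*Proof of the upper bound in Theorem 1:* Take $\eta$ small, so that each $\hat J_g$ is invertible. Let $\Delta_g$ be the empirical second moment matrix of the vectors $\hat J_g^{-1}\Xi_i$ in group $g$. By (8),
$$\mathbb E\sum_gw_g\operatorname{tr}(W_g\Delta_g)\le\frac{\Gamma'+o_\eta(1)}{\tau_2},\qquad\mathbb E|\Delta|^2\le\frac c{\tau_2^2}.\tag{10}$$
In the rest of the proof, $o(1)$ tends to zero in probability as $K\to\infty$.

By Lemma 5, the vectors $\hat J_g^{-1}V_i$ have second moment matrix $I+\Delta_g+o(1)$. Let $A^\circ$ be their whitened version. It is flat, it differs from $\tilde V$ by an element of $\mathcal G$, and
$$\|A^\circ-A\|\le\Big(\sum_gw_g\operatorname{tr}(W_g\Delta_g)\Big)^{1/2}+c|\Delta|+o(1).\tag{11}$$
Its cross moment matrix with $A$ in group $g$ is $(I+\Delta_g)^{-1/2}+o(1)$.

Write $\hat A=\hat OA^\circ$. The group $\mathcal G$ is compact and of fixed dimension, and the empirical criterion has a Lipschitz constant that is bounded in mean. So the law of large numbers holds uniformly on $\mathcal G$. By (7), $\hat O$ minimizes
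$$F_\Delta(O)=F\big(\Lambda(O(I+\Delta)^{-1/2})\big)$$
up to $o(1)$.

The map $\Lambda$ is linear and sends tuples of contractions to contractions. Since $F$ is smooth, $F_\Delta-F_0$ has Lipschitz constant at most $c|\Delta|$. Let $O_0\in\mathcal O$ be nearest to $\hat O$, at distance $t$. By Lemma 4,
$$o(1)\ge F_\Delta(\hat O)-F_\Delta(O_0)\ge c_2t^2-c|\Delta|t .$$
Hence $t\le c|\Delta|+o(1)$, and $\|\hat A-O_0A\|$ also satisfies the bound (11), with a larger $c$.

The loss is uniformly integrable, so (10) gives
$$\limsup_{K\to\infty}\sqrt{L^*(K,\tau)}\le\sqrt{\frac{\Gamma'+o_\eta(1)}{\tau-\tau_1-1}}+\frac c{\tau-\tau_1-1}.$$
Let $\tau\to\infty$, then $\eta\to0$, and then $\Gamma'\to\Gamma$. ■

### D. Optimal allocations

We first note that $\Psi_y(v)$ decreases in the semidefinite order as $v$ grows. Indeed, increasing $v$ replaces $\ell_y$ and $\nabla\ell_y$ by conditional expectations, and $(a,b)\mapsto aa^{\mathsf T}/b$ is jointly convex.

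**Corollary 1** *Suppose that there is one group and $d=1$. Let $D$ be the squared-error distortion-rate function of $\phi(x_i)$ at rate $R$. Then*
$$\Gamma=\frac{\operatorname{tr}\Psi(D)^{-1}}{1-D}.$$
*The test channel that attains $D$ is optimal for every link and every $r$.*

*Proof:* Every admissible test channel has $v\ge D$ and $Q=1-v$. Hence every policy has $J\preceq(1-D)\Psi(D)$, with equality for the stated channel. ■

**Example 1** *For uniform binary features, $D(\nu\|P)$ is a convex function of $m^2$, so the optimal test channel is a BSC. If $\kappa=1$ and $\epsilon>0$, it is the memory's own channel, and the features can be written uncoded.*

*Now take $\kappa=3$ and $\epsilon=0.3$, the redundancy and noise of Example 3 in [1]. The optimum has $1-D\approx0.45$. Threefold repetition with majority decoding has $1-v\approx0.32$. For every network, its value in (2) is larger by a factor of about $1.4$ or more.*

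**Corollary 2** *Suppose that there is one group, the features are uniform on $q\ge3$ symbols, and $\phi$ is the normalized centered indicator vector, so that $d=q-1$. If $R\le R_q:=\frac{q-2}q\ln(q-1)$, then*
$$\Gamma=\frac{(q-1)\operatorname{tr}\Psi(1-\gamma)^{-1}}\gamma,\qquad\gamma=\frac{q(q-2)R}{(q-1)^2\ln(q-1)} .$$
*An optimal test channel discards each feature with probability $1-R/R_q$. Otherwise it passes the feature through a $q$-ary symmetric channel with error probability $1/q$.*

*Proof:* Here $|m|^2=\frac q{q-1}|\nu-P|^2$, with $P$ uniform. The description of the Curie–Weiss–Potts model at its critical temperature [19] gives
$$D(\nu\|P)\ge\frac{(q-1)\ln(q-1)}{q-2}\,|\nu-P|^2 .$$
Equality holds at $P$, and at the laws that put mass $1-1/q$ on one symbol and share the rest equally. So $\operatorname{tr}Q\le\gamma$ for every admissible channel, with equality for the stated one.

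Averaging a policy over permutations of the symbols does not increase the convex objective in (2), and it replaces $Q$ by $(\operatorname{tr}Q)I/d$. The monotonicity of $\Psi_y$ finishes the proof. ■

For comparison, the test channel that minimizes symbol errors has $\operatorname{tr}Q\sim2R/(q-1)$ as $R\to0$. In that limit its value in (2) is too large by a factor of at least $q(q-2)/(2(q-1)\ln(q-1))$, which is unbounded in $q$.

## IV. Other applications and future work

For classification, [1] proposed maximizing the probability that noise leaves the decision unchanged. Let $r=1$, so that the noiseless decision on a fresh point $x$ is $\operatorname{sign}u(x,A)$. Let $P^*(K,\tau)$ be the least probability of a different decision, over all encoders and all decision rules based on $(\mathcal D,x)$.

**Theorem 2** *In addition to the assumptions of Section II, suppose that $r=1$ and that the link is not even, so that $\mathcal O$ is trivial. As $\tau\to\infty$, both $\liminf_KP^*(K,\tau)$ and $\limsup_KP^*(K,\tau)$ equal*
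$$\frac{1+o(1)}\pi\sqrt{\frac\Gamma\tau}.$$

*Proof:* The estimate $\hat A$ of Section III-C is flat and white. By the central limit theorem, the rule $\operatorname{sign}u(x,\hat A)$ errs with probability $\frac2\pi\arcsin(\|\hat A-A\|/2)+o(1)$. This is at most $\|\hat A-A\|/\pi+c\|\hat A-A\|^2+o(1)$, which gives the upper bound.

For the lower bound, we first remove large correlations from the posterior of $A$. Use the inner product that defines $\|\cdot\|$, and let $n=\lfloor\sqrt K\rfloor$. Starting from $\mathcal D$, repeatedly reveal the component of $A$ along a top eigenvector of its current conditional covariance, clipped to $[-2,2]$ and rounded to a multiple of $1/n$.

Clipping and rounding cause a mean squared error $o(1)$, uniformly over the steps. So each step lowers the expected trace by at least the expected top eigenvalue minus $o(1)$. The initial expected trace is at most $1+o(1)$. After some fixed number of steps, at most $n$, the expected top eigenvalue is therefore $o(1)$. The revealed values $U$ have $H(U)=o(K)$.

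Take $\bar A$ and $\lambda$ as in Lemma 3, and let $\tilde A$ be a second sample from the posterior given $(\mathcal D,U)$. The arrays $\bar A$, $A-\bar A$ and $\tilde A-\bar A$ are flat in probability, since their entries have bounded fourth moments. Their pairwise inner products tend to zero, by the eigenvalue bound. As $\|A\|^2\to1$, their squared norms are $1-\lambda$, $\lambda$ and $\lambda$, up to $o(1)$.

Along a subsequence on which $\lambda$ converges in law, their scores at $x$ thus converge to Gaussian variables that are independent given $\lambda$. The computation (4), with $A$ and $\tilde A$ as the two samples, shows that
$$\Pr(u(x,A)>0\mid\mathcal D,U,x)-\Phi\big(u(x,\bar A)/\sqrt\lambda\big)\to0$$
in $L^2$, where $\Phi$ is the standard normal distribution function. Even with $U$, the least error probability therefore tends to $\mathbb E\arcsin(\sqrt\lambda)/\pi$ under the limit law. This is at least $\mathbb E\sqrt\lambda/\pi$, and Lemma 3 finishes the proof. ■

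**Example 2** *Let the labels be $\operatorname{sign}u(x,A)$, without noise. If $R>R_{\max}$, the data can be stored exactly, and any consistent linear classifier has error $O(\tau^{-1}\ln\tau)$ [20]. For every $R<R_{\max}$, however close to $R_{\max}$, the best code and learner have error of exact order $\tau^{-1/2}$.*

Several problems remain open.

- Our bounds meet only as $\tau\to\infty$. We do not know the optimum for fixed $\tau$.
- The channel simulation and Stage 1 use exhaustive search, and we make no claim of computational efficiency.
- Dependent features, unknown later layers, growing width, and codes that span many data points are not covered.

## V. Conclusion

We studied how to store training data in a noisy memory when each data point has a fixed budget. For independent finite-valued features and fixed-width networks with Gaussian first-layer weights, we found the exact leading term of the optimal error over all codes and learners, in the limit of many features and many points per feature. The search over codes reduces to a single-letter allocation problem. For one-unit classifiers with a link that is not even, the same problem determines the optimal same-decision probability.
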